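# A short proof of the central limit theorem for the integrated square error of kernel density estimators with data-dependent bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $J_n$ be the integrated square error of a kernel density estimator whose random bandwidth is equivalent in probability to a deterministic one. We give a short proof of the expansion and the central limit theorem for $J_n$ due to Tenreiro (2001). It rests on one mean and variance computation and on Markov's inequality. The assumptions on the density are unchanged, one derivative of the kernel suffices, and the conditions linking the smoothness of the kernel to the rate of the bandwidth selector are dropped. Read literally, the remainder in Tenreiro's expansion can fail for selectors that converge slowly to the asymptotically optimal bandwidth. We give a counterexample and a corrected remainder for that case, and prove the literal form in all other cases.

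*MSC:* 62G07; 60F05

*Keywords:* Kernel estimators; Integrated square error; Data-dependent bandwidth; Asymptotic distribution

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$. Given an integrable function $K$ with $\int K=1$, write $K_h=h^{-d}K(\cdot/h)$. The estimator of Rosenblatt (1956) and Parzen (1962) with bandwidth $h>0$ is

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

For a deterministic bandwidth $h_n$ and a measurable bandwidth $A_n=A_n(X_1,\dots,X_n)>0$, put

$$I_n=\int(f_{n,h_n}-f)^2,\qquad J_n=\int(f_{n,A_n}-f)^2,\qquad M_n(h)=E\int(f_{n,h}-f)^2. \tag{1}$$

Hall (1984) proved that $I_n$ is asymptotically normal, following earlier work of Bickel and Rosenblatt (1973). Tenreiro (2001, Theorem 3) carried this over to $J_n$ when $A_n/h_n\to1$ in probability at a suitable rate. His proof is the only one we know in this generality. It expands the estimator in powers of $A_n/h_n-1$ to an order $v$, splits $J_n$ into six terms, and treats them in six propositions, using the limit theory of degenerate $U$-statistics for the coefficients. A further hypothesis makes the Taylor remainder negligible.

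We regard the integrated square error instead as a real function of $\log h$, and subtract its mean. The increment of the centred function is at most the integral of the modulus of its derivative. The expectation of this integral involves only one deterministic bandwidth at a time, so an elementary variance bound controls it. What remains is the increment of the deterministic function $M_n$.

Centring the error and differentiating it in the bandwidth are ideas found in Hall and Marron (1987). They control the derivative uniformly, through moments of high order, for univariate bandwidths of order $n^{-1/5}$. Chernova et al. (2019, Proposition 2.1) combine those bounds with the mean value theorem to obtain $J_n/I_n\to1$ in probability in that setting, under a rate condition on $A_n$. Li and Li (2010) use stochastic equicontinuity in the bandwidth for other kernel statistics. The simplification here is that the theorems need no uniform bound on the derivative and no expansion of the estimator.

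Section 2 lists the assumptions, Section 3 states the results, and Section 4 proves them. Tenreiro (2001) quotes the central limit theorem for $I_n$. Since our variance bound also gives a quick proof of it by Hall's martingale method, we include one.

## 2. Notation and general assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R^d)$. For a multi-index $a$, $|a|$ is the sum of its entries. Fix an integer $m\ge1$.

Call a bounded function $\Psi$ *admissible* if $\int(1+|u|^m)|\Psi(u)|\,du<\infty$ and $\int u^a\Psi(u)\,du=0$ for $0<|a|<m$. For such a function, set $\Psi_h=h^{-d}\Psi(\cdot/h)$, $\check\Psi(u)=\Psi(-u)$ and

$$\Delta^m_\Psi f(x)=\frac{(-1)^m}{m!}\int\Psi(u)\,(u\cdot\nabla)^mf(x)\,du .$$

As in Tenreiro (2001), $\mathcal K_b^v(m)$ is the class of admissible $K\in C^v$ with $\int K=1$ such that, for some $\varepsilon\in(0,1)$, the function $|u|^mH(u)$ is bounded and integrable, where

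$$H(u)=\max_{0\le\ell\le v}\ \sup_{|h-1|\le\varepsilon}|\partial_h^\ell K_h(u)|.$$

These classes decrease as $v$ increases. We put $K^\partial(u)=\partial_hK_h(u)|_{h=1}=-dK(u)-u\cdot\nabla K(u)$.

*Assumptions on $f$ and $K$ (A)*

The density $f$ and its partial derivatives up to order $m$ are bounded and continuous, those of order $m$ are square integrable, and $K\in\mathcal K^1_b(m)$.

*Assumptions on $A_n$ (B)*

We have $h_n\to0$, $nh_n^d\to\infty$ and $\xi_n:=A_n/h_n-1=o_p(1)$.

The scales for the mean and for the fluctuations of $I_n$ are

$$r_n=\frac1{nh_n^d}+h_n^{2m},\qquad s_n=\sqrt{\frac{r_n}{n}}\asymp\frac1{nh_n^{d/2}}+\frac{h_n^m}{\sqrt n}. \tag{2}$$

Note that $s_n/r_n\le h_n^{d/2}\to0$. The first-order effect of the random bandwidth will be

$$V_n=\xi_nw_n,\qquad w_n=2\left(\frac{\langle K,K^\partial\rangle}{nh_n^d}+h_n^{2m}\langle\Delta^m_Kf,\Delta^m_{K^\partial}f\rangle\right)=O(r_n). \tag{3}$$

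For random $T_n\ge0$, the notation $R_n=o_p(T_n)$ means that $P(|R_n|>\gamma T_n)\to0$ for every $\gamma>0$.

## 3. Asymptotic behaviour of $J_n$

The following lemma makes the passage from $h_n$ to $A_n$. In it, $M_n(A_n)$ is the deterministic function $M_n$ evaluated at $A_n$.

**Lemma 1.** *Under (A) and (B),*

$$J_n-M_n(A_n)=I_n-EI_n+o_p(s_n), \tag{4}$$

$$M_n(A_n)=EI_n+V_n+o_p(|\xi_n|r_n). \tag{5}$$

The three theorems below are numbered like their counterparts in Tenreiro (2001).

**Theorem 1.** *Under (A) and (B), $J_n\to0$ in probability.*

**Theorem 2.** *Under (A) and (B),*

$$J_n=\frac{\|K\|^2}{nh_n^d}+h_n^{2m}\|\Delta_K^mf\|^2+o_p(r_n).$$

For the limit distribution, suppose that $nh_n^{d+2m}\to\lambda\in[0,\infty]$. Let

$$\sigma_1^2=\|f\|^2\,\|K*\check K\|^2,\qquad\sigma_2^2=\operatorname{Var}\Delta_K^mf(X_1),$$

$$d_n=\begin{cases}nh_n^{d/2}(2\sigma_1^2+4\lambda\sigma_2^2)^{-1/2}&\text{if }\lambda<\infty,\\[2pt] n^{1/2}h_n^{-m}(4\sigma_2^2)^{-1/2}&\text{if }\lambda=\infty.\end{cases}$$

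The second line presupposes $\sigma_2>0$. In both cases $d_ns_n=O(1)$. Finally, let

$$\lambda_0=\frac{d\,\|K\|^2}{2m\|\Delta^m_Kf\|^2}\in(0,\infty].$$

When finite, this is the value of $nh_n^{d+2m}$ that minimizes the leading terms in Theorem 2.

**Theorem 3.** *Assume (A), (B) and $nh_n^{d+2m}\to\lambda\in[0,\infty]$, with $\sigma_2>0$ if $\lambda=\infty$.*

(a) *We have*

$$U_n:=d_n(I_n-EI_n)\xrightarrow{d}N(0,1), \tag{6}$$

$$d_n\{J_n-M_n(A_n)\}\xrightarrow{d}N(0,1), \tag{7}$$

$$J_n-EI_n=d_n^{-1}U_n+V_n+o_p(d_n^{-1}+|\xi_n|r_n). \tag{8}$$

(b) *If $\lambda\ne\lambda_0$, or if $d_n\xi_nr_n=O_p(1)$, then*

$$J_n-EI_n=d_n^{-1}U_n+V_n+o_p(d_n^{-1}+|V_n|). \tag{9}$$

(c) *For every $\lambda$, the condition*

$$d_n\xi_nr_n=o_p(1) \tag{10}$$

*implies that $d_n(J_n-EI_n)\xrightarrow{d}N(0,1)$.*

Tenreiro's Theorem 3 assumes in addition that, for some $v\ge2$, $K\in\mathcal K_b^v(m)$ and either $\xi_n^v=o_p(s_n)$ or $\xi_n^{v-1}=o_p(r_n)$. His Theorem 2 assumes $\xi_n^v=o_p(r_n)$. None of these conditions is needed here.

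His expansion is stated with the remainder $o_p(d_n^{-1}+V_n)$ and without the proviso in (b). If $V_n$ in that remainder stands for its nominal order $|\xi_n|r_n$, the statement is (8). If it is read literally, the statement is (9), and then the proviso cannot be omitted, because the two terms of $w_n$ may cancel.

**Example.** Let $d=1$ and $m=2$, and let $f$ and $K$ be the standard normal density, so that $\lambda_0=4/3$. Take $h_n=(4/(3n))^{1/5}$ and $A_n=h_n(1+n^{-1/40})$. All the hypotheses of Tenreiro's Theorem 3 hold with $v=37$, and $V_n=0$ by (15) below. Convolving normal densities gives the classical formula (Fryer, 1976)

$$\begin{aligned}2\sqrt\pi\,M_n(h)&=\frac1{nh}+\frac{1-1/n}{\sqrt{1+h^2}}-\frac2{\sqrt{1+h^2/2}}+1\\&=\frac1{nh}+\frac{3h^4}{16}+O(n^{-1}+h^6).\end{aligned}$$

Hence

$$2\sqrt\pi\,\{M_n(A_n)-EI_n\}=\frac1{nh_n}\left\{\frac1{1+\xi_n}+\frac{(1+\xi_n)^4}4-\frac54\right\}+O(n^{-1})\sim\frac{5\xi_n^2}{2nh_n}.$$

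This has order $n^{-17/20}$, whereas $d_n^{-1}\asymp n^{-18/20}$. By (4), $d_n(J_n-I_n)\to\infty$ in probability, so (9) fails.

## 4. Proofs

**Proof of Lemma 1.** Put $h=e^th_n$. All estimates below are uniform in $|t|\le1$, and $C$ denotes constants independent of $n$ and $t$. For admissible $\Psi$, define the random element of $L_2$

$$Z_\Psi(t)=\frac1n\sum_{i=1}^n\Psi_h(\cdot-X_i)-f\int\Psi .$$

Let

$$S(t)=\|Z_K(t)\|^2,\qquad\mu(t)=ES(t)=M_n(h),\qquad D=S-\mu,\qquad\tau_n=\log(1+\xi_n).$$

Then $I_n=S(0)$ and $J_n=S(\tau_n)$.

The envelope $H$ is locally bounded, so $(1+|u|^m)H(u)$ is bounded and integrable. We may therefore differentiate the identities $\int u^aK_h=h^{|a|}\int u^aK$ and $\|K_h\|^2=h^{-d}\|K\|^2$ at $h=1$, which gives

$$\int u^aK^\partial=|a|\int u^aK\quad(|a|\le m),\qquad2\langle K,K^\partial\rangle=-d\,\|K\|^2. \tag{11}$$

In particular, $K^\partial$ is admissible and has integral zero. By dominated convergence, $h\mapsto K_h$ is continuously differentiable in $L_2$ near $h=1$. By scaling the same holds for all $h>0$, with $h\,\partial_hK_h=(K^\partial)_h$. Thus $Z_K'=Z_{K^\partial}$ and

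$$S'(t)=2\langle Z_K(t),Z_{K^\partial}(t)\rangle. \tag{12}$$

For fixed $n$, $S'$ is bounded on $[-1,1]$ by a nonrandom constant, so $\mu'=ES'$. We need only the mean and variance of (12).

**Proposition 1.** *For admissible $\Phi$ and $\Psi$,*

$$E\langle Z_\Phi,Z_\Psi\rangle=\frac{\langle\Phi,\Psi\rangle}{nh^d}+h^{2m}\langle\Delta^m_\Phi f,\Delta^m_\Psi f\rangle+o(r_n),\qquad\operatorname{Var}\langle Z_\Phi,Z_\Psi\rangle\le Cs_n^2 .$$

**Proof.** Write $Z_\Phi=b+n^{-1}\sum_i\zeta_i$, where

$$b=\Phi_h*f-f\int\Phi,\qquad\zeta_i=\Phi_h(\cdot-X_i)-\Phi_h*f.$$

Write $Z_\Psi=c+n^{-1}\sum_i\eta_i$ in the same way. The pairs $(\zeta_i,\eta_i)$ are independent, identically distributed and centred. Taylor's formula gives

$$h^{-m}b(x)=\frac{(-1)^m}{(m-1)!}\int\!\!\int_0^1(1-\theta)^{m-1}\Phi(u)\,(u\cdot\nabla)^mf(x-\theta hu)\,d\theta\,du .$$

By Minkowski's inequality, continuity of translation in $L_2$ and dominated convergence, $h^{-m}b\to\Delta_\Phi^mf$ in $L_2$ as $h\to0$. Likewise $h^{-m}c\to\Delta^m_\Psi f$. The first assertion now follows from

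$$E\langle Z_\Phi,Z_\Psi\rangle=\langle b,c\rangle+\frac{\langle\Phi,\Psi\rangle}{nh^d}-\frac1n\langle\Phi_h*f,\Psi_h*f\rangle,$$

whose last term is $O(1/n)=o(r_n)$.

By Young's inequality, $\|\zeta_i\|\le2\|\Phi_h\|$ and, for nonrandom $g\in L_2$,

$$E\langle\zeta_i,g\rangle^2\le\int(\check\Phi_h*g)^2f\le\|f\|_\infty\|\Phi\|_1^2\|g\|^2.$$

So $(b,\zeta_i)$, and similarly $(c,\eta_i)$, satisfy

$$\|b\|^2\le Ch^{2m},\qquad\|\zeta_i\|^2\le Ch^{-d},\qquad E\langle\zeta_i,g\rangle^2\le C\|g\|^2. \tag{13}$$

Now $\langle Z_\Phi,Z_\Psi\rangle-\langle b,c\rangle$ equals

$$\frac1n\sum_i\{\langle\zeta_i,c\rangle+\langle b,\eta_i\rangle\}+\frac1{n^2}\sum_i\langle\zeta_i,\eta_i\rangle+\frac1{n^2}\sum_{i<j}\{\langle\zeta_i,\eta_j\rangle+\langle\zeta_j,\eta_i\rangle\}. \tag{14}$$

Within each sum the terms are uncorrelated. For two terms of the last sum, this is seen by integrating first over an observation that occurs in only one of them. Also $E\langle\zeta_1,\eta_2\rangle^2\le CE\|\eta_2\|^2\le Ch^{-d}$, by conditioning on $X_2$. By (13), the three parts of (14) thus have variances $O(h^{2m}/n)$, $O(n^{-3}h^{-2d})$ and $O(n^{-2}h^{-d})$. Each is $O(s_n^2)$, because $nh_n^d\to\infty$. $\square$

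By (12) and Proposition 1, $E|D'(t)|\le\{\operatorname{Var}S'(t)\}^{1/2}\le Cs_n$. Let $0<\delta\le1$ and $\gamma>0$. On the event $|\tau_n|\le\delta$ we have $|D(\tau_n)-D(0)|\le\int_{-\delta}^\delta|D'(t)|\,dt$, so Markov's inequality yields

$$P\{|D(\tau_n)-D(0)|>\gamma s_n\}\le P(|\tau_n|>\delta)+\frac{2C\delta}\gamma .$$

Letting $n\to\infty$ and then $\delta\to0$ proves (4).

Again by (12) and Proposition 1, $\mu'(t)=w_n+O(|t|r_n)+o(r_n)$. Integrating from $0$ to $\tau_n=\xi_n(1+o_p(1))$ on the event $|\tau_n|\le1$ proves (5). $\square$

**Proof of Theorems 1 and 2.** Proposition 1 with $\Phi=\Psi=K$ and $t=0$ gives the expansion of $EI_n$, and shows that $I_n-EI_n=O_p(s_n)=o_p(r_n)$. Lemma 1 then gives $J_n=EI_n+o_p(r_n)$. This proves Theorem 2, and Theorem 1 follows because $r_n\to0$. $\square$

**Proof of Theorem 3.** Statement (6) is the known theorem for deterministic bandwidths, and is reproved below. Since $d_ns_n=O(1)$, (4) and (6) give (7), while (4) and (5) give (8). Under (10), (8) becomes $d_n(J_n-EI_n)=U_n+o_p(1)$, which proves (c).

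For (b), note that (11) gives $\Delta^m_{K^\partial}f=m\Delta_K^mf$. With $\lambda_n=nh_n^{d+2m}$, it follows that

$$\frac{w_n}{r_n}=\frac{2m\lambda_n\|\Delta_K^mf\|^2-d\,\|K\|^2}{1+\lambda_n}. \tag{15}$$

If $\lambda\ne\lambda_0$, this ratio has a nonzero limit, so $|\xi_n|r_n\le C|V_n|$ for large $n$. If $d_n\xi_nr_n=O_p(1)$, then $|\xi_n|r_n=O_p(d_n^{-1})$. In either case (8) implies (9). $\square$

**Proof of (6).** We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). Let $(Y_{nj})_{j\le n}$ be martingale differences for $\mathcal F_j=\sigma(X_1,\dots,X_j)$. If $\sum_jE(Y_{nj}^2\mid\mathcal F_{j-1})\to1$ in probability and $\sum_jEY_{nj}^4\to0$, then $\sum_jY_{nj}\xrightarrow{d}N(0,1)$.

Take $h=h_n$ and $\Phi=K$ in the proof of Proposition 1. Put $G_j=b+n^{-1}\sum_{i<j}\zeta_i$ and $Y_j=2n^{-1}\langle\zeta_j,G_j\rangle$. The $Y_j$ are martingale differences, and

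$$I_n=\|b\|^2+\sum_jY_j+n^{-2}\sum_j\|\zeta_j\|^2.$$

The last term has variance $O(n^{-3}h^{-2d})=o(s_n^2)$. It is therefore enough to check the two conditions for $Y_{nj}=d_nY_j$.

Let $\Gamma g=E\{\langle\zeta_1,g\rangle\zeta_1\}$. By (13), this self-adjoint operator has norm at most $C$, so $(\Gamma b,\Gamma\zeta_i)$ also satisfies (13). The variance bound for (14) used only independence, centring and (13), and remains valid for sums over the first $j-1$ observations. Hence, uniformly in $j\le n$,

$$\operatorname{Var}\|G_j\|^2\le Cs_n^2,\qquad\operatorname{Var}\langle G_j,\Gamma G_j\rangle\le Cs_n^2. \tag{16}$$

As $E\|G_j\|^2\le Cr_n$, the first bound gives $E\|G_j\|^4\le Cr_n^2$. By the Cauchy–Schwarz inequality and (13),

$$\sum_jEY_j^4\le\frac C{n^4h^d}\sum_jE\{\|G_j\|^2\langle\zeta_j,G_j\rangle^2\}\le\frac{Cr_n^2}{n^3h^d}=\frac{Cs_n^4}{nh^d}=o(d_n^{-4}).$$

The sum of the conditional variances is $Q_n=4n^{-2}\sum_j\langle G_j,\Gamma G_j\rangle$. By (16), its standard deviation is $O(s_n/n)=o(s_n^2)$. Its mean is

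$$EQ_n=\frac4nE\langle\zeta_1,b\rangle^2+\frac{2(n-1)}{n^3}E\langle\zeta_1,\zeta_2\rangle^2 .$$

Since $h^{-m}\check K_h*b\to\Delta_K^mf$ in $L_2$ and $f$ is bounded, $h^{-2m}E\langle\zeta_1,b\rangle^2\to\sigma_2^2$. Next, with $L=K*\check K$, the variable $\langle\zeta_1,\zeta_2\rangle$ differs from $L_h(X_1-X_2)$ by at most $3\|f\|_\infty\|K\|_1^2$. The density $f*\check f$ of $X_1-X_2$ is bounded and continuous, so

$$h^dE\{L_h(X_1-X_2)^2\}=\int L(z)^2\,(f*\check f)(hz)\,dz\to\sigma_1^2 .$$

Consequently

$$Q_n=\frac{4\sigma_2^2h^{2m}}n+\frac{2\sigma_1^2}{n^2h^d}+o_p(s_n^2),$$

and $d_n^2Q_n\to1$ in probability. $\square$

**Remark.** The theorems do not use Lemma 1 of Tenreiro (2001), but it too can be recovered. It is implied by the following two estimates, valid under (A) and (B).

(i) *If $K\in\mathcal K_b^2(m)$, then $J_n-I_n=V_n+o_p(|\xi_n|r_n)$.* Differentiating the moments twice, as for (11), shows that $\Psi=(h\partial_h)^2K_h|_{h=1}$ is admissible with integral zero. So Proposition 1 applies to $S''=2\|Z_{K^\partial}\|^2+2\langle Z_K,Z_\Psi\rangle$, and

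$$\sup_{|t|\le1}|D'(t)|\le|D'(0)|+\int_{-1}^1|D''(t)|\,dt=O_p(s_n).$$

Thus $D(\tau_n)-D(0)=O_p(|\xi_n|s_n)$, and (5) gives the claim.

(ii) *If $K\in\mathcal K^1_b(m)$, then $J_n-I_n=O_p(|\xi_n|)$.* Put $\hat H=n^{-1}\sum_iH_{h_n}(\cdot-X_i)$. For $|e^t-1|\le\varepsilon$ we have $|Z_K(t)|\le f+\hat H$ and $|Z_K'(t)|\le2\hat H$ pointwise. Moreover,

$$E\|\hat H\|^2\le\frac{\|H\|^2}{nh_n^d}+\|H\|_1^2\|f\|^2=O(1).$$

The supremum of $|S'|$ over this range of $t$ is therefore $O_p(1)$, which gives the claim.

## References

- Bickel, P.J., Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. *Ann. Statist.* 1, 1071–1095.
- Chernova, O., Lavancier, F., Rochet, P., 2019. Averaging of density kernel estimators. arXiv:1802.09370.
- Fryer, M.J., 1976. Some errors associated with the non-parametric estimation of density functions. *J. Inst. Math. Appl.* 18, 371–380.
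- Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.
- Hall, P., Heyde, C.C., 1980. *Martingale Limit Theory and Its Application*. Academic Press, New York.
- Hall, P., Marron, J.S., 1987. Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567–581.
- Li, D., Li, Q., 2010. Nonparametric/semiparametric estimation and testing of econometric models with data dependent smoothing parameters. *J. Econometrics* 157, 179–190.
- Parzen, E., 1962. On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.
- Rosenblatt, M., 1956. Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* 27, 832–837.
- Tenreiro, C., 2001. On the asymptotic behaviour of the integrated square error of kernel density estimators with data-dependent bandwidth. *Statist. Probab. Lett.* 53, 283–292.
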